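\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts, amssymb, amsthm, amsmath}
\usepackage{tikz}

\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\Mech}{\mathcal{M}}
\newcommand{\Exp}{\mathbb{E}}
\DeclareMathOperator{\med}{median}

\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof for Restoring Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A heuristic may return a worse solution when it is given more resources.
Gergatsouli, Lucier and Tzamos showed how to repair this from the outside: under
a product distribution, any function $f:\reals^d\to[0,1]$ can be made monotone,
feasibly and with expected loss at most $\eps$, using $O(\log(d/\eps))^d$ queries
per input.

We give a short proof of their theorem. It rests on two facts about a single
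round of random binary search: clamping the function at the pivot preserves its
mean, and the window of possible answers shrinks in expectation to at most $3/4$
of its width. The proof needs no discretization, no reduction to Boolean
functions and no concentration bound.
\end{abstract}

\section{Introduction}

``You tell a route planner that you have ten more minutes for your sightseeing
walk. It thinks again, and proposes a tour with fewer sights than before!''

An optimal planner would never do this, because the old tour is still available.
A heuristic planner easily might. We would like to wrap it in a meta-algorithm
that calls it a few times and never shows such behavior.

Gergatsouli, Lucier and Tzamos~\cite{GLT} formalized this task. The heuristic is
an oracle for a function $f:\reals^d\to[0,1]$, which gives the quality of its
solution on each input, and a solution found for $y$ may be reused at any
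$x\ge y$. The quality of the meta-algorithm must be monotone in the input, and
almost as good as $f$ on average. Taking the best solution over all $y\le x$
achieves both, but even on a grid with $d/\eps$ points per side it costs up to
$(d/\eps)^d$ queries. The difficulty is to make the dependence on $1/\eps$
logarithmic in each coordinate.

\subsection{Results}

We give a simpler proof of the main theorem of~\cite{GLT}, which informally
reads as follows.

\begin{theorem}[\cite{GLT}]
Under any product distribution, every function $f:\reals^d\to[0,1]$ has a
feasible monotone correction that loses at most $\eps$ in expectation and can be
evaluated at any input with $O(\log(d/\eps))^d$ queries to $f$.
\end{theorem}

The basic step of the algorithm is taken from~\cite{GLT}. In one dimension, it
searches for the input with random pivots, and clamps the value of each pivot to
the window left by the earlier ones. Our contribution is the analysis.

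The original analysis needs the search to \emph{find} its input. It therefore
discretizes the domain and pays for the resulting error. It defines the
correction through a random permutation of the grid, and shows that the mean is
preserved by a reduction to Boolean functions and an induction over intervals. It
then simulates this correction locally, bounds the length of the search by
Hoeffding's inequality and a union bound, and pays a second error for stopping
the searches that run too long. Another Boolean argument allows the coordinates
to be corrected in turn.

We observe that the search never has to find its input. It is enough that the
window of \emph{values} becomes narrow. For a random input, one round shrinks the
expected width of the window by a factor of $3/4$. The same round preserves the
mean of the clamped function, because the input and the pivot can be exchanged
and $\min\{p,q\}+\max\{p,q\}=p+q$. So we can work with real inputs and real
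values, and simply run a fixed number of rounds. The query bound then holds by
definition, and the other properties can be read off the update rule.

The proof is self-contained. It gives the explicit worst-case bound
$\lceil\log_{4/3}(d/\eps)\rceil^d$, and it covers distributions with atoms or
unbounded support. We do not revisit the lower bound of~\cite{GLT} or their
results on marginal monotonicity.

\subsection{Related work}

The closest work is~\cite{GLT}, which contains the only earlier proof of the
theorem that we know of. Besides the pivot step, we keep their ideas of returning
the lower end of the window when a search is stopped, and of correcting one
coordinate at a time with the same randomness on all parallel lines. Our exchange
argument is a one-round, real-valued form of the cancellation between gains and
losses in the proof of their Claim~2. What is new is to follow the clamped value
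and the width of the window at a random input.

A neighboring line of work is monotonicity reconstruction, begun by Ailon et
al.~\cite{ACCL} and made local by Saks and Seshadhri~\cite{SS}; see also Lange et
al.~\cite{LRV}. There the aim is to change few values, whereas here it is to keep
feasibility and the mean. Comparing two points through the pivot that separates
their searches goes back at least to the sortedness tester of Erg\"un et
al.~\cite{EKKRV}.

Our other tools are also familiar. Sorting one coordinate at a time appears in
property testing~\cite{DGLRRS} and in statistics~\cite{CFG}, and the passage to
quantiles is standard. The nested rectangles of Figure~\ref{fig:round} are like
those that Dubins and Freedman~\cite{DF} used to build random distribution
functions.

Finally, a similar repair problem arises for black-box reductions in mechanism
design, starting with Hartline and Lucier~\cite{HL}. The outputs there are
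vectors and the constraints are different; see Banihashem et al.~\cite{BHL} for
recent lower bounds.

\section{Preliminaries}\label{sec:prelims}

We have oracle access to $f:\reals^d\to[0,1]$, which we take to be Borel
measurable so that expectations make sense. A meta-algorithm draws a random seed
once and uses it for every input. Each seed thus defines a function
$\Mech_f:\reals^d\to[0,1]$. Apart from monotonicity, we require:
\begin{enumerate}
\item Feasibility: for every $x$ there is some $y\le x$ with $\Mech_f(x)\le f(y)$.
\item Loss at most $\eps$: $\Exp[\Mech_f(x)]\ge\Exp[f(x)]-\eps$, over the seed and
an independent random input.
\end{enumerate}

\paragraph{Evaluation}
The query complexity is the number of oracle calls used to compute one value
$\Mech_f(x)$, in the worst case over $f$, $x$ and the seed.

\paragraph{Distributional assumptions}
The random input has a known product distribution
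$\Dist=\Dist_1\times\dots\times\Dist_d$. We write $F_i$ for the distribution
function of $\Dist_i$, and $Q_i(s)=\min\{t:F_i(t)\ge s\}$ for its quantile at
$s\in(0,1)$.

\paragraph{Monotonicity}
Vectors are ordered coordinatewise and functions pointwise. A function is
monotone if it is nondecreasing in each coordinate.

\paragraph{Reduction to the Uniform Distribution}
It suffices to treat the uniform distribution on $[0,1]^d$. To see this, let $F$
and $Q$ apply $F_i$ and $Q_i$ in each coordinate, so that
\[
Q(s)\le x \iff s\le F(x) \qquad\text{for all } s\in(0,1)^d,\ x\in\reals^d .
\]
For a uniform point $S\in(0,1)^d$, this gives $Q(S)\sim\Dist$ and
$S\le F(Q(S))$. Define $f_0=f\circ Q$ inside the cube and $f_0=0$ on its
boundary. Given a feasible monotone correction $f'$ of $f_0$ with loss at most
$\eps$, we set $\Mech_f=f'\circ F$.

This function is monotone and needs no extra queries. It is feasible, since
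$\Mech_f(x)\le f_0(s)$ for some $s\le F(x)$, and either $f_0(s)=0\le f(x)$ or
$f_0(s)=f(Q(s))$ with $Q(s)\le x$. Lastly,
\[
\Exp[\Mech_f(x)]=\Exp[f'(F(Q(S)))]\ge\Exp[f'(S)]\ge\Exp[f_0(S)]-\eps=\Exp[f(x)]-\eps .
\]

\setcounter{theorem}{0}

\section{Monotonicity}\label{sec:monot}

We now state the theorem formally and prove it.

\begin{theorem}\label{thm:main}
Let $\Dist$ be a product distribution on $\reals^d$, let $0<\eps<1$, and let
$k=\lceil\log_{4/3}(d/\eps)\rceil$. There is a meta-algorithm with query
complexity at most $k^d=O(\log\frac d\eps)^d$ such that, for every
$f:\reals^d\to[0,1]$, the function $\Mech_f$ is monotone and feasible for every
seed, and
\[
\Exp[\Mech_f(x)]\ge\Exp[f(x)]-\eps ,
\]
where the expectations are over $x\sim\Dist$ and the seed.
\end{theorem}

In subsection~\ref{sec:single} we correct a function on $[0,1]$ with $k$ queries
and loss at most $(3/4)^k$. In subsection~\ref{sec:multiple} we apply this once
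in each coordinate.

\subsection{Single-dimensional case ($d=1$)}\label{sec:single}

\paragraph{Construction of the Oracle}
The seed consists of independent uniform numbers $V_1,\dots,V_k\in(0,1)$. Given
$g:[0,1]\to[0,1]$ and $x\in[0,1]$, we compute the corrected value $Tg(x)$ by
keeping an interval $[l,r]$ of inputs and a window $[a,b]$ of values, as in
Figure~\ref{fig:round}.
\begin{enumerate}
\item Start with $[l,r]=[a,b]=[0,1]$.
\item In each round $j=1,\dots,k$, let $u=l+V_j(r-l)$ and $c=\med\{a,g(u),b\}$.\\
If $x<u$, set $(r,b)\leftarrow(u,c)$. Otherwise, set $(l,a)\leftarrow(u,c)$.
\item Return $Tg(x)=a$.
\end{enumerate}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.9]
\fill[gray!30] (0,0) rectangle (3.6,1.1);
\fill[gray!30] (3.6,1.1) rectangle (6,3);
\draw[thick] (0,0) rectangle (6,3);
\draw[dashed] (3.6,0) -- (3.6,3);
\draw[dashed] (0,1.1) -- (6,1.1);
\fill (3.6,1.1) circle (2pt);
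\node[below] at (0,0) {$l$};
\node[below] at (3.6,0) {$u$};
\node[below] at (6,0) {$r$};
\node[left] at (0,0) {$a$};
\node[left] at (0,1.1) {$c$};
\node[left] at (0,3) {$b$};
\node at (1.8,0.55) {$x<u$};
\node at (4.8,2.05) {$x\ge u$};
\end{tikzpicture}
\caption{One round. The search continues in one of the two gray rectangles,
whose heights add up to $b-a$.}
\label{fig:round}
\end{figure}

This takes $k$ queries. The two claims below give everything else we need, and
both are proved in Appendix~\ref{app:monot}. The first involves no probability.

\begin{claim}\label{cl:order}
For every seed: (i) $Tg$ is monotone; (ii) for every $x$ there is some $y\le x$
with $Tg(x)\le g(y)$; and (iii) if $g\le g'$, then $Tg\le Tg'$.
\end{claim}

To bound the loss, we run the search on a uniform input $X\in[0,1)$ that is
independent of the seed. Let $[a_j,b_j]$ be the window after $j$ rounds, and let
\[
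Y_j=\med\{a_j,g(X),b_j\}
\]
be the true value at $X$ clamped to that window.

\begin{claim}\label{cl:round}
For every $j=1,\dots,k$,
\[
\Exp[Y_j]=\Exp[Y_{j-1}]
\qquad\text{and}\qquad
\Exp[b_j-a_j]\le\tfrac34\,\Exp[b_{j-1}-a_{j-1}] .
\]
\end{claim}

At the start $Y_0=g(X)$ and $b_0-a_0=1$, and at the end $Y_k\le b_k$. Therefore
\begin{equation}\label{eq:loss}
\Exp[g(X)]-\Exp[Tg(X)]=\Exp[Y_k-a_k]\le\Exp[b_k-a_k]\le(3/4)^k .
\end{equation}

\subsection{Extending to many dimensions}\label{sec:multiple}

Let $f_0:[0,1]^d\to[0,1]$ and $S$ be as in section~\ref{sec:prelims}, and let
$T_1,\dots,T_d$ be copies of $T$ with independent seeds. We obtain $f_i$ from
$f_{i-1}$ by applying $T_i$ on every line in direction $i$:
\[
f_i(\,\cdot\,,x_{-i})=T_i\big[f_{i-1}(\,\cdot\,,x_{-i})\big].
\]
We check that $f'=f_d$ has the four required properties.
\begin{itemize}
\item \emph{Monotonicity.} Suppose that $f_{i-1}$ is nondecreasing in its first
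$i-1$ coordinates. Raising one of them can only raise the function
$f_{i-1}(\,\cdot\,,x_{-i})$, so $f_i$ is nondecreasing in them too, by
Claim~\ref{cl:order}(iii). It is nondecreasing in coordinate $i$ by
Claim~\ref{cl:order}(i). By induction, $f_d$ is monotone.

\item \emph{Feasibility.} By Claim~\ref{cl:order}(ii), for every $x$ we have
$f_i(x)\le f_{i-1}(y)$ for some $y\le x$. Applying this $d$ times gives
$f_d(x)\le f_0(y)$ for some $y\le x$.

\item \emph{Loss.} Fix $S_{-i}$ and the first $i-1$ seeds, apply~\eqref{eq:loss}
to $g=f_{i-1}(\,\cdot\,,S_{-i})$, and average. This gives
$\Exp[f_i(S)]\ge\Exp[f_{i-1}(S)]-(3/4)^k$, so the total loss is at most
$d\,(3/4)^k\le\eps$.

\item \emph{Queries.} One value of $f_i$ takes $k$ values of $f_{i-1}$, so one
value of $f_d$ takes $k^d$ values of $f_0$.
\end{itemize}
Together with the reduction of section~\ref{sec:prelims}, this proves
Theorem~\ref{thm:main}. \qed

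\appendix

\section{Missing proofs from Section~\ref{sec:monot}}\label{app:monot}

\begin{proof}[Proof of Claim~\ref{cl:order}]
(i) Since $a\le c\le b$, the windows are nested and the output lies in all of
them. The searches for $x<x'$ either agree throughout, and give the same output,
or first differ in a round with $x<u\le x'$. Their windows then become $[a,c]$
and $[c,b]$, so $Tg(x)\le c\le Tg(x')$.

(ii) Initially $a=0\le g(x)$. The value $a$ changes only in a round with
$u\le x$, and it is then replaced by $c\le\max\{a,g(u)\}$. So at all times
$a\le g(y)$ for some $y\le x$.

(iii) The pivots and the branches taken do not depend on $g$, and the median is
nondecreasing in each argument. By induction on the rounds, raising $g$ can only
raise $a$ and $b$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:round}]
Condition on $V_1,\dots,V_{j-1}$ and on the branches taken in the first $j-1$
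rounds; all expectations below are conditional. This fixes $l,r,a,b$. The inputs
in $[0,1)$ that take these branches are exactly those in $[l,r)$. Hence $X$ and
the next pivot $U=l+V_j(r-l)$ are \emph{independent and uniform on the same
interval}.

\emph{The mean.} Let $h(t)=\med\{a,g(t),b\}$, so that $Y_{j-1}=h(X)$ and
$c=h(U)$. The new window is $[a,c]$ if $X<U$ and $[c,b]$ otherwise. Thus
$Y_j=\Phi(X,U)$, where
\[
\Phi(x,u)=
\begin{cases}
\min\{h(x),h(u)\} & x<u,\\
\max\{h(x),h(u)\} & x\ge u.
\end{cases}
\]
We have $\Phi(x,u)+\Phi(u,x)=h(x)+h(u)$, and $(X,U)$ has the same distribution
as $(U,X)$. Therefore
\[
2\,\Exp[Y_j]=\Exp[\Phi(X,U)+\Phi(U,X)]=\Exp[h(X)+h(U)]=2\,\Exp[Y_{j-1}] .
\]

\emph{The width.} Given also $V_j$, the value $c$ is fixed and $X<U$ has
probability $V_j$. So
\[
\Exp[\,b_j-a_j\mid V_j\,]=V_j\,(c-a)+(1-V_j)(b-c)\le\max\{V_j,1-V_j\}\,(b-a),
\]
and $\max\{V_j,1-V_j\}$ has mean $3/4$.

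Averaging over the conditioning gives both statements.
\end{proof}

\end{document}
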